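\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pich}{\Pi_{\mathrm{ch}}}
\newcommand{\pibet}{\Pi_{\mathrm{bet}}}
\newcommand{\rt}{\mathrm{root}}

\title{Optimal Limited-Custody Protocols for\\ Fiat-Denominated Loans in Finite Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smart contract can hold the collateral of a fiat-denominated loan, but it cannot see the exchange rate.
Hubáček, Václavek, and Yeo address this with an honest arbiter that controls part of the collateral.
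We determine how much control is needed, and what is lost with less.

We allow any finite market, including crashes.
The two parties are risk neutral, share their beliefs, and are online in every period.
The arbiter keeps no secrets and holds no fiat during the loan term.
The contract may observe on-chain signals that neither party can manipulate.
In this model, a linear program characterizes, over all protocols, the expected losses that a cheating party can inflict on an honest one.
It is exact in the losses and the custody, and tight up to a factor of three in the number of coins locked.

With large enough deposits, the least custody that prevents all expected loss is the largest difference in the loan's value between two outcomes of one period that are probabilistically bisimilar with respect to the signals.
The same threshold decides whether honesty can be an equilibrium when the contract burns no coins.
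Below it, we give an exact dual formula for the least loss.
Without signals, a payment channel is optimal among all protocols, and the loss with no arbiter vanishes exactly when the jumps of the loan's value vanish in probability.
\end{abstract}

\section{Introduction}

Lending against cryptocurrency is one of the main activities of decentralized finance.
When the loan is paid out in fiat, the number of coins owed to the lender depends on an exchange rate.
Both parties know this rate, but the contract that holds the collateral does not.
Every protocol for such loans must therefore decide what happens when the two parties tell the contract different things.

\smallskip\noindent\emph{Current approaches.}
Three answers have been proposed.
\begin{description}
\item[Oracles:] a third party reports the rate, as in discreet log contracts~\cite{Dryja}. A false report can move a large part of the collateral.
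\item[Limited custody:] in a dispute, the contract hands a small part of the collateral to an honest arbiter. Hubáček, Václavek, and Yeo~\cite{HVY} introduced this approach for fiat-denominated loans.
\item[Continuous settlement:] the parties keep updating a payment channel to the current rate, and the last agreed state is final~\cite{Rainbow,Stable}. No third party is involved, but whoever loses from a price move can refuse to sign it.
\end{description}

\subsection{How Much Custody Does a Loan Need?}

There are two protocols for fluctuating rates in~\cite{HVY}.
One uses a price oracle and gives the arbiter an amount whose value grows with the price.
The other has no oracle and little custody, but the lender stops cooperating once the price is high.
The authors argue informally that substantial control by the arbiter is needed to keep both parties honest.

We ask what the best possible protocol achieves.
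The design space is large.
The parties can interact throughout the loan, post deposits, and use cryptography.
The contract can burn coins and run lotteries.
It can also look at on-chain data related to the price, such as mining difficulty, fees, or the price of a stablecoin that nobody wants to hold.
Our lower bounds cover all these options, and two deterministic protocols match them.

\subsection{Our Results}

We model the market as a finite tree with a probability law known to both parties.
The parties are risk neutral and can act in every period.
The contract observes a fixed signal at each node.
The arbiter is honest, keeps no secrets, holds no fiat during the loan term, and receives at most $c$ coins.
The \emph{loss} of a party is the largest expected shortfall that the other party can inflict on it.
Section~\ref{sec:model} has the details.

Let $X(u)$ be the value in coins of the lender's claim at node $u$, and let $K$ be the number of coins locked.
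Our main result (Theorem~\ref{thm:main}) says that security is governed by one inequality for each pair of siblings $u,u'$:
\[
X(u)-X(u')\;\le\;\ell_L(u)+\ell_B(u')+c+K\,d(u,u').
\]
Here $\ell_L,\ell_B$ are nonnegative supermartingales that start at the losses of the lender and the borrower.
The number $d(u,u')\in[0,1]$ measures how well the contract can tell $u$ from $u'$ by questioning the parties until maturity.
Every protocol yields a solution of these inequalities.
Conversely, every solution yields a protocol with the same custody, no larger losses, and at most three times as many coins locked.

We then obtain the following results in the same model.
\begin{itemize}
\item \emph{What a contract can verify.}
We have $d(u,u')=0$ exactly when $u$ and $u'$ are probabilistically bisimilar with respect to the signals (Theorem~\ref{thm:bisim}).
In particular, a crash can sometimes be verified with a signal that is statistically independent of it.
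\item \emph{The least custody.}
If deposits are unrestricted, zero loss is possible exactly when $c$ is at least the largest value gap between bisimilar siblings.
For contracts that burn no coins, this is also the exact condition for honesty to be an equilibrium (Theorem~\ref{thm:custody}).
This gives a sharp form of the informal claim in~\cite{HVY}.
\item \emph{The least loss.}
If deposits are unrestricted, the least total loss equals the largest covariance of the claim with a martingale of bounded variation that the signals cannot detect, less a term for the custody (Theorem~\ref{thm:dual}).
\item \emph{Contracts without signals.}
Every protocol is then dominated by a payment channel that needs no deposits (Theorem~\ref{thm:channel}).
Its loss is controlled from both sides by the largest one-period jump of $X$ (Theorem~\ref{thm:jumps}).
\end{itemize}
Finally, we consider contracts without signals that must be secure for every martingale price law on the tree.
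Loss plus custody is then at least the gap between the claim's superhedging and subhedging prices (Theorem~\ref{thm:robust}).
This separates loans with liquidation from loans without it.

\subsection{Related Work}

The closest protocols are those of~\cite{HVY} and the continuously settled channels of the Rainbow Network~\cite{Rainbow} and Stable Channels~\cite{Stable}.
Robinson~\cite{Rainbow} notes that Buterin had the idea of continuous settlement earlier.
Our channel uses their mechanism with an optimized fallback amount, and the new point is its optimality among all protocols.
Angeris, Evans, and Chitra~\cite{AEC} replicate payoffs without oracles when both assets are on chain.
Caldarelli~\cite{Caldarelli} surveys Bitcoin oracles, including contracts on block rates.

Goharshady~\cite{Goharshady} shows that smart contracts cannot secure the sale of physical goods between rational parties without trust or the risk of extortion.
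Other work on such sales uses small installments~\cite{SL}, deposits that are destroyed in a dispute~\cite{AK}, or wagers on imperfect evidence~\cite{Sch1,Sch2}.
Static impossibility results for eliciting shared information from opposed parties are known in economics~\cite{MM,KNPW}.

Several of our tools come from elsewhere.
The lower bound joins two honest executions, in the style of Fischer, Lynch, and Merritt~\cite{FLM}.
Martingale jumps measure the power of aborting in coin tossing~\cite{CI,KMM}.
The duality between transfers and indistinguishable deviations appears in the work of Rahman and Obara~\cite{RO}.
Betting on correlated signals is due to Crémer and McLean~\cite{CM}, and Chambers and Lambert~\cite{CL} show how to elicit beliefs about one's own future beliefs.
Probabilistic bisimulation is due to Larsen and Skou~\cite{LS}, and its metric version to~\cite{DGJP,vBW}.
When nodes carry no information beyond the signals, the inequality in Theorem~\ref{thm:bisim} is essentially the bound of Acciaio, Hou, and Pammer~\cite{AHP} on adapted total variation.
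We prove it by a betting argument that allows the parties to know more than the contract.

\subsection{Glossary}

\begin{description}
\item[Principal:] The amount lent, normalized to one unit of fiat.
\item[Rate $r$:] The number of coins worth one unit of fiat. The price of a coin is $1/r$.
\item[Collateral $y$:] The coins that the loan divides between the two parties.
\item[Deposit:] Further coins that a party locks and gets back in an honest execution.
\item[Stake $K$:] The collateral plus both deposits.
\item[Custody $c$:] An upper bound on the coins that the contract can pay to the arbiter.
\item[Signal:] What the contract itself observes about the market in a period. A contract whose signal is constant is \emph{blind}.
\end{description}

\section{Model}\label{sec:model}

\emph{Notation.}
We write $x^+=\max(x,0)$.
The total variation distance $\TV$ takes values in $[0,1]$.
We refer to the lender as she and to the borrower as he.

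\smallskip\noindent\emph{Market and loan.}
A market is a finite rooted tree whose leaves all have depth $T\ge1$.
A node of depth $t$ describes everything the parties know about the world in period $t$.
We identify a leaf $\omega$ with its path $\omega_0,\dots,\omega_T$, and write $G_t=G(\omega_t)$ for a function $G$ on nodes.
Each node $u$ has a rate $r(u)>0$ and a signal $z(u)$.
The path is drawn from a commonly known law $P$ of full support, independently of anything the participants do.

A loan is a function $F(\omega)\in[0,y]$, the number of coins due to the lender.
For example, $F=\min(y,r_\tau)$ describes a loan that ends at a stopping time $\tau$ by liquidation, early termination, or maturity.
We say that $F$ is \emph{settled} at $u$ if it is constant on the paths through $u$.

The parties are risk neutral in fiat and value their holdings at maturity.
Define the law $Q$ by $Q(\omega)\propto P(\omega)/r(\omega)$.
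The expected fiat value of $Y(\omega)$ coins is then a fixed positive multiple of $\E_Q[Y]$.
We therefore measure payoffs in coins and take all expectations under $Q$.
The \emph{value} of the loan is the martingale
\[
X(u)=\E[F\mid u].
\]
If the price is a $P$-martingale, as assumed in~\cite{HVY}, then $r$ is a $Q$-martingale, and the loan $F=r_\tau\le y$ has value $X_t=r_{\min(t,\tau)}$.
Only Theorem~\ref{thm:robust} needs this assumption.

\smallskip\noindent\emph{Protocols.}
The participants are the lender, the borrower, the contract, and the arbiter.
We start after the principal has been handed over.
In period $0$, the parties lock the stake and run any setup.
In period $t\ge1$, the parties and the arbiter learn $\omega_t$, and the contract learns $z(\omega_t)$.
They then communicate for a bounded number of synchronous rounds over authenticated channels.

The parties and the contract may run arbitrary randomized programs with private state.
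At the end of period $T$ the contract pays out the stake, and it may burn part of it.
An earlier payout is modeled by fixing the amounts earlier.

\smallskip\noindent\emph{Threat model and the arbiter.}
One party may deviate arbitrarily.
The contract and the arbiter are honest.
All fiat payments go through the arbiter, which may forward, hold, or return them according to any rule.
The arbiter is limited in three ways.
\begin{enumerate}
\item It sends nothing to the contract. It receives at most $c$ coins from the contract, which it may keep or pass on.
\item It has no funds of its own.
\item It keeps no secrets. It reads only the public output of the contract, and both parties learn its state at the end of each period.
\end{enumerate}
The last condition makes $c$ meaningful, since an arbiter holding a secret key to the contract could control coins that it never receives.
We treat third parties with keys in Section~\ref{sec:ext}.

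\smallskip\noindent\emph{Security notions.}
The \emph{payoff} of a party is the number of coins it receives, minus its deposit, plus $r_T$ times the net fiat it receives.
The two payoffs add up to at most $y$.
We consider only \emph{correct} protocols.
This means that, when both parties are honest, the payoffs are $F$ and $y-F$, and no fiat is paid before $F$ is settled.
The second requirement says that the borrower keeps the principal and that nobody leaves fiat idle as a bond.

The \emph{losses} of a protocol are
\[
\epsilon_L=\sup\ \E[F-\text{lender's payoff}],\qquad
\epsilon_B=\sup\ \E[y-F-\text{borrower's payoff}],
\]
where the named party is honest and the supremum ranges over all strategies of the other party.
Both are nonnegative, and we assume that they are finite.
We write $\Lambda_c$ for the infimum of $\epsilon_L+\epsilon_B$ over all protocols with custody $c$ and any stake.
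For rational parties we use Nash and subgame perfect equilibrium.

For a function $G$ on the non-root nodes, let
\[
S(G)=\max_\tau\ \E\big[G_\tau\,\mathbf 1\{\tau\le T\}\big],
\]
where $\tau$ ranges over stopping times with values in $\{1,\dots,T,\infty\}$.
Appendix~\ref{app:stop} recalls the facts about $S$ that we need.

\section{Basic Protocol for Blind Contracts}\label{sec:blind}

In this section the contract is blind and $c\le y$.
We describe a channel $\pich$ and state that no protocol improves on it.

\subsection{Protocol Details}

A \emph{fallback} is a function $v$ from the non-root nodes to $[0,y-c]$ that takes the same value on siblings.
Thus $v_t$ is known in period $t-1$.

\begin{description}
\item[Contract creation:] The borrower locks $y$ coins. The contract stores the amount $v_1$.
\item[Loan term:] In period $t<T$, each party submits $v_{t+1}$. If the submissions are the same number in $[0,y-c]$, the contract stores it.
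\item[Loan repayment:] In period $T$, each party submits $F(\omega)$. If the submissions are the same number in $[0,y]$, the contract pays it to the lender and the rest to the borrower.
\item[Dispute:] The first time the relevant condition fails, the contract pays the stored amount to the lender, $c$ coins to the arbiter, and the rest to the borrower. The arbiter gives its coins to the lender if her submission was the prescribed one, and to the borrower otherwise.
\end{description}

\subsection{Protocol Security}

\begin{observation}\label{obs:channel}
The losses of $\pich$ are $\epsilon_L=S(X-c-v)$ and $\epsilon_B=S(v-X)$.
\end{observation}
\begin{proof}
A cheating party only chooses the stopping time $\tau$ of the dispute.
An honest lender then receives $v_\tau+c$ for a claim worth $X_\tau$.
An honest borrower receives $y-v_\tau$ for a claim worth $y-X_\tau$.
\end{proof}

The next two theorems are proved in Appendix~\ref{app:dual}.

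\begin{theorem}\label{thm:channel}
Suppose that the contract is blind.
For every protocol with custody $c\le y$ and any stake, there is a fallback for which neither party's loss in $\pich$ is larger.
\end{theorem}

So deposits, burning, lotteries, and hidden state do not help a blind contract to protect an honest party.

\begin{theorem}\label{thm:jumps}
Suppose that the contract is blind, and let $J=\max_t|X_t-X_{t-1}|$. Then
\[
\tfrac12\sup_{x>0}\ x\,Q(J\ge c+x)\ \le\ \Lambda_c\ \le\ 2\,\E\big[(J-c/2)^+\big].
\]
In particular, along any sequence of markets and loans with the same $y$, we have $\Lambda_0\to0$ if and only if $J\to0$ in $Q$-probability.
\end{theorem}

Settling more often thus removes the risk from small moves, but no protocol with a blind contract and no custody removes the risk from crashes.

\begin{remark}
Continuous settlement uses $c=0$ and $v_t=X_{t-1}$.
This can be far from optimal.
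Let $X_0=2^{-T}y$, and let $X$ double or drop to zero with equal probability in each period.
A lender who stops at the drop makes $\epsilon_B=TX_0/2$.
The fallback $v=0$ has total loss only $X_0$.
\end{remark}

\section{Protocols for Contracts with Signals}

We now allow arbitrary signals.
Suppose that the lender says the market has moved to $u$ and the borrower says it has moved to a sibling $u'$.
The contract can make both parties continue their accounts until maturity and compare them with the signals.
We first quantify what this reveals.

\subsection{What a Contract Can Distinguish}

Let $u,u'$ have the same depth $t\ge1$, and write $z(\omega)$ for the signals of a path in periods $t,\dots,T$.
A \emph{story} from $u$ to $u'$ is a map $\sigma$ from paths through $u$ to paths through $u'$ such that $\sigma(\omega)_s$ depends only on $\omega_s$ for every $s$.
We also allow random mixtures of such maps.
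A story is what a liar can report in real time.

The contract sees a triple consisting of the lender's path, the borrower's path, and the signals.
If $u$ is true and the borrower tells the story $\sigma$, let $R_\sigma$ be the law of
\[
(\omega,\ \sigma(\omega),\ z(\omega)),\qquad \omega\sim Q(\cdot\mid u).
\]
If $u'$ is true and the lender tells a story $\sigma'$ from $u'$ to $u$, let $R'_{\sigma'}$ be the law of
\[
(\sigma'(\omega'),\ \omega',\ z(\omega')),\qquad \omega'\sim Q(\cdot\mid u').
\]

\begin{definition}
The \emph{distance} of $u$ and $u'$ is $d(u,u')=\min_{\sigma,\sigma'}\TV(R_\sigma,R'_{\sigma'})$.
\end{definition}

\begin{observation}\label{obs:test}
There are a function $\varphi$ from triples to $[0,1]$ and a number $\gamma\in[0,1]$ such that, for all stories $\sigma,\sigma'$,
\[
\E_{R_\sigma}[\varphi]\ge\gamma+d(u,u')\qquad\text{and}\qquad\E_{R'_{\sigma'}}[\varphi]\le\gamma .
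\]
\end{observation}
\begin{proof}
We have $d(u,u')=\min_{\sigma,\sigma'}\max_\varphi(\E_{R_\sigma}[\varphi]-\E_{R'_{\sigma'}}[\varphi])$.
The expression is bilinear on a product of polytopes, so the minimax theorem gives one $\varphi$ that achieves at least $d(u,u')$ against all stories.
Take $\gamma=\max_{\sigma'}\E_{R'_{\sigma'}}[\varphi]$.
\end{proof}

Two leaves are \emph{bisimilar} if they have the same signal.
Two other nodes of equal depth are bisimilar if they have the same signal and move to each bisimilarity class of the next depth with the same probability.
We call bisimilar siblings \emph{twins}, and count each node as its own twin.
For a blind contract, all siblings are twins.

The \emph{bisimilarity distance} is defined by backward induction.
Put $\rho(u,u')=1$ if $z(u)\ne z(u')$, and $\rho(u,u')=0$ for leaves with equal signals.
Otherwise, $\rho(u,u')$ is the minimum of $\E[\rho(w,w')]$ over all couplings of a $Q$-random child $w$ of $u$ and a $Q$-random child $w'$ of $u'$.
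The following theorem is proved in Appendix~\ref{app:bisim}.

\begin{theorem}\label{thm:bisim}
For non-root nodes $u,u'$ of equal depth,
\[
\frac{\rho(u,u')}{2T-1}\le d(u,u')\le\rho(u,u').
\]
In particular, $d(u,u')=0$ if and only if $u$ and $u'$ are bisimilar.
\end{theorem}

\subsection{Protocol Details}

\begin{definition}
A \emph{$(c,K)$-budget} is a pair $(\ell_L,\ell_B)$ of nonnegative supermartingales on the tree such that
\begin{equation}\label{eq:master}
X(u)-X(u')\le\ell_L(u)+\ell_B(u')+c+K\,d(u,u')\qquad\text{for all siblings }u,u'.
\end{equation}
\end{definition}

These are linear constraints on the values of $\ell_L$ and $\ell_B$.
One can read $\ell_L(u)$ as the expected loss that the lender is prepared to bear from $u$ onwards.
Given a $(c,K)$-budget, the protocol $\pibet$ works as follows.

\begin{description}
\item[Contract creation:] The borrower locks $y+K$ coins and the lender locks $K$ coins.
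\item[Loan term:] In each period, first the lender and then the borrower reports the current node. A report must be a child of that party's previous report, starting from the root. A missing or invalid report is replaced by a fixed such child.
\item[Loan repayment:] If both parties report the same path $\omega$, the contract pays $K+F(\omega)$ to the lender and the rest to the borrower.
\item[Dispute:] Otherwise, let $u$ and $u'$ be the reports of the lender and the borrower in the first period in which they differ. The contract computes
\[
\alpha=X(u)-\ell_L(u),\qquad \beta=X(u')+\ell_B(u'),
\]
\[
m=\min(\alpha^+,\beta),\qquad e=\min\big(c,(\alpha-\beta)^+\big),\qquad b=\frac{(\alpha-\beta-c)^+}{d(u,u')},
\]
with $0/0=0$. It takes $\varphi,\gamma$ from Observation~\ref{obs:test} and evaluates $\varphi$ on the two reported paths and the observed signals. It pays $K+m+b(\varphi-\gamma)$ to the lender, $e$ to the arbiter, and the rest to the borrower. The arbiter gives its coins to the lender if $u$ was the true node, and to the borrower otherwise.
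\end{description}

An honest lender must get at least $\alpha$ in expectation, and an honest borrower must give up at most $\beta$.
The arbiter covers up to $c$ of the difference, and a bet of size $b$ covers the rest.

\subsection{Protocol Security}

Our main theorem, proved in Appendix~\ref{app:main}, shows that budgets describe all protocols.

\begin{theorem}\label{thm:main}
Fix a finite market, a loan $F$, and $c,K\ge0$.
\begin{enumerate}
\item[(a)] If a protocol has custody $c$, stake $K$, and losses $\epsilon_L,\epsilon_B$, then there is a $(c,K)$-budget with $\ell_L(\rt)=\epsilon_L$ and $\ell_B(\rt)=\epsilon_B$.
\item[(b)] For every $(c,K)$-budget, $\pibet$ has custody $c$, stake $y+2K$, and losses at most $\ell_L(\rt)$ and $\ell_B(\rt)$.
\end{enumerate}
\end{theorem}

Every stake $K$ is at least $y$, so passing from (a) to (b) at most triples the stake.

\subsection{Minimal Custody and Minimal Loss}

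When the stake is unrestricted, only the constraints between twins remain. Let
\[
c^*=\max\{X(u)-X(u'):\ u,u'\text{ are twins}\}.
\]
The next theorem is proved in Appendix~\ref{app:custody}.

\begin{theorem}\label{thm:custody}
For protocols with custody $c$ and any stake, the following are equivalent.
\begin{enumerate}
\item[(i)] $c\ge c^*$.
\item[(ii)] Some protocol has $\epsilon_L=\epsilon_B=0$.
\item[(iii)] Some protocol whose contract never burns coins has honest behavior as a Nash equilibrium.
\end{enumerate}
If they hold, $\pibet$ with $\ell_L=\ell_B=0$ and a large enough $K$ has a subgame perfect equilibrium in which both parties report truthfully as long as nobody has lied.
\end{theorem}

Statement (iii) lets the arbiter keep its coins as a penalty, as it does in~\cite{HVY}.
It excludes further burning, which can deter a cheater at the expense of the victim~\cite{AK}.
Statement (ii) has no such restriction.

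It remains to find the least loss when $c<c^*$.
Call a function $M$ on nodes \emph{undetectable} if $M_0=0$ and the increment $M_t-M_{t-1}$ has mean zero on every class of twins.
Such an $M$ is a martingale, and for a blind contract every martingale starting at zero is undetectable.
Let $M^\uparrow=\sum_t(M_t-M_{t-1})^+$ and $M^\downarrow=\sum_t(M_{t-1}-M_t)^+$.
The next theorem is proved in Appendix~\ref{app:dual}.

\begin{theorem}\label{thm:dual}
For all $\lambda,\mu\ge0$, the minimum of $\lambda\epsilon_L+\mu\epsilon_B$ over protocols with custody $c$ and any stake equals
\[
\max\ \big\{\,\E[F\,M_T-c\,M^\uparrow]\ :\ M\text{ undetectable},\ M^\uparrow\le\lambda\text{ and }M^\downarrow\le\mu\text{ on every path}\,\big\}.
\]
\end{theorem}

The case $\lambda=\mu=1$ gives $\Lambda_c$.
Informally, $M$ rises where the borrower should lie and falls where the lender should lie.
Undetectability says that the two attacks produce each kind of dispute equally often.

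\section{Discussion and Extensions}

\subsection{Comparison of the Protocols}

In $\pich$, the contract stores one number and knows nothing about the market.
In $\pibet$, it depends on the market model and needs deposits, and an honest party can lose an individual bet.
In return, $\pibet$ can survive crashes with no custody at all.
Three examples show what signals change.

\smallskip\noindent\emph{A crash with no signal.}
Under $Q$, let the rate rise by $(1-q)D$ with probability $q\le1/(T+1)$ in each period, and fall by $qD$ otherwise.
The first rise is a crash, after which the rate stays fixed.
Let $F=r_T$, where $TqD<r_0\le y-D$.
A crash has probability $\pi=1-(1-q)^T$, and for a blind contract
\[
\Lambda_c=(D-c)^+\,\pi .
\]
For the upper bound, apply Lemma~\ref{lem:primal} with $v_t$ equal to the smallest possible value of $X_t$ given $\omega_{t-1}$.
For the lower bound, let $M$ fall by $q/(1-q)$ in each period before the crash, rise by $1$ at the crash, and then stop.
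Then $M^\uparrow,M^\downarrow\le1$, $\E[FM_T]=D\pi$, and $\E[M^\uparrow]=\pi$.
Removing the loss therefore takes custody $D$, however rare the crash is.

\smallskip\noindent\emph{A proxy that drifts.}
Let $z_t$ be a number, such as the on-chain price of a stablecoin, and suppose that $X-z$ changes by at most $h$ per period.
Modify $\pich$ with $c=0$ so that it stores $X_{t-1}-z_{t-1}$.
In a dispute, it pays the lender this amount plus $z_t$, truncated to $[0,y]$.
Each loss is then at most $h$, even if $X$ has large jumps and the proxy ends far from it.

\smallskip\noindent\emph{A signal independent of the price.}
Let $T=3$.
Period $1$ brings either a crash $u$ or a calm market $u'$, and this determines the rate and $F$.
The only nonconstant signal is a fair bit in period $3$, independent of the crash.
After a crash the parties learn this bit in period $2$, and otherwise they learn it in period $3$.

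No bet placed in period $1$ distinguishes $u$ from $u'$.
However, the contract can ask the lender, who claims the crash, to predict the bit in period $2$.
She is always right if she is honest, and right with probability $1/2$ if she is lying.
Hence $d(u,u')\ge1/2$, and deposits of $2(X(u)-X(u'))$ give zero loss with no custody.

\subsection{Extensions and Limitations}\label{sec:ext}

\emph{Unknown volatility and liquidation.}
The parties may agree that the price is a martingale without knowing its law.
Let $\mathcal Q$ be the set of all laws on the tree under which $r$ is a martingale.
Let $\bar\epsilon_L,\bar\epsilon_B$ be the suprema of the losses of one protocol over all laws in $\mathcal Q$.

Let $\overline X(u)$ and $\underline X(u)$ be the largest and smallest expectation of $F$ over martingale laws on the subtree at $u$.
These are the superhedging and subhedging prices of the claim~\cite{FS}.
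Put $\Gamma=\overline X(\rt)-\underline X(\rt)$, and let $\eta$ be the largest absolute change of $\overline X$ along an edge.
The next theorem is proved in Appendix~\ref{app:robust}.

\begin{theorem}\label{thm:robust}
Suppose that the contract is blind and that $\mathcal Q$ contains a law of full support.
Every protocol with custody $c$ has $\bar\epsilon_L+\bar\epsilon_B+c\ge\Gamma$.
There is a channel with no custody and $\bar\epsilon_L+\bar\epsilon_B\le\Gamma+2\eta$.
\end{theorem}

For example, let the rate move by $0$ or $\pm h$ on the grid $\{h,2h,\dots,4r_0\}$, absorbed at both ends, with $r_0$ on the grid and $y=2r_0$.
A loan that is liquidated when the rate reaches $y$ has $\Gamma=0$ and $\eta\le h$.
Its total loss is at most $2h$.

Now drop liquidation, so that $F=\min(y,r_T)$.
A constant rate gives $\E[F]=r_0$.
A simple random walk gives $\E[F]\to h+(y-h)(r_0-h)/(4r_0-h)$ as $T\to\infty$, which is close to $r_0/2$ for small $h$.
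For long loans, loss plus custody is then at least roughly half the principal, although the rate moves only in small steps.

\smallskip\noindent\emph{Committees of oracles.}
Suppose that the arbiter is replaced by oracles that see the market, hold keys, and talk to the contract.
Assume that they have no funds and receive nothing in an honest execution.
Let $\epsilon_L(C)$ be the lender's loss when the borrower controls the set $C$ of oracles, and define $\epsilon_B(C)$ symmetrically.

\begin{observation}
For every set $C$ of oracles, with complement $\overline C$, we have $\epsilon_L(C)+\epsilon_B(\overline C)\ge\Lambda_0$.
\end{observation}
\begin{proof}
Merge $C$ with the borrower and $\overline C$ with the lender, and let an arbiter forward fiat between the two sides.
This is a correct protocol with custody $0$.
The oracles have nonnegative payoffs, so its losses are at most $\epsilon_L(C)$ and $\epsilon_B(\overline C)$.
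\end{proof}

\smallskip\noindent\emph{Limitations.}
All guarantees are in expectation, and a dispute in $\pich$ ends the loan early.
Our protocols settle in coins.
Converting the lender's share into fiat is a spot exchange, which we leave to the arbiter or the market.
The lower bounds do allow repayment in fiat.
Finally, we assume that signals cannot be manipulated.
This matters for $\pibet$, since a large bet on a weak signal creates a large incentive to influence it.

\section{Conclusion}

For finite markets with common beliefs, we have characterized the protocols for fiat-denominated loans by one family of inequalities.
A difference in value between two outcomes of a period must be covered by the arbiter's custody, by a bet on the signals, or by the losses of honest parties.
Bets can help exactly when the two outcomes are not bisimilar.
It remains open to remove the factor of three in the stake, and to treat signals that can be manipulated at a cost and parties that observe the market differently.

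\begin{thebibliography}{99}
\small
\bibitem{AHP} B.~Acciaio, S.~Hou, and G.~Pammer. Estimating causal distances with non-causal ones. arXiv:2506.22421, 2025.
\bibitem{AEC} G.~Angeris, A.~Evans, and T.~Chitra. Replicating monotonic payoffs without oracles. arXiv:2111.13740, 2021.
\bibitem{AK} A.~Asgaonkar and B.~Krishnamachari. Solving the buyer and seller's dilemma: A dual-deposit escrow smart contract for provably cheat-proof delivery and payment for a digital good without a trusted mediator. In \emph{IEEE ICBC}, 2019.
\bibitem{vBW} F.~van Breugel and J.~Worrell. A behavioural pseudometric for probabilistic transition systems. \emph{Theoretical Computer Science}, 331, 2005.
\bibitem{Caldarelli} G.~Caldarelli. From multi-sig to DLCs: Modern oracle designs on Bitcoin. arXiv:2602.09822, 2026.
\bibitem{CL} C.~P. Chambers and N.~S. Lambert. Dynamic belief elicitation. \emph{Econometrica}, 89, 2021.
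\bibitem{CI} R.~Cleve and R.~Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.
\bibitem{CM} J.~Crémer and R.~P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56, 1988.
\bibitem{DGJP} J.~Desharnais, V.~Gupta, R.~Jagadeesan, and P.~Panangaden. Metrics for labelled Markov processes. \emph{Theoretical Computer Science}, 318, 2004.
\bibitem{Dryja} T.~Dryja. Discreet log contracts. Technical note, 2017.
\bibitem{FLM} M.~J. Fischer, N.~A. Lynch, and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1, 1986.
\bibitem{FS} H.~Föllmer and A.~Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition, 2016.
\bibitem{Goharshady} A.~K. Goharshady. Irrationality, extortion, or trusted third-parties: Why it is impossible to buy and sell physical goods securely on the blockchain. In \emph{IEEE Blockchain}, 2021.
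\bibitem{HVY} P.~Hubáček, J.~Václavek, and M.~Yeo. Foundations of fiat-denominated loans collateralized by cryptocurrencies. arXiv:2510.25878, 2025.
\bibitem{KNPW} D.~Kattwinkel, A.~Niemeyer, J.~Preusser, and A.~Winter. Eliciting information from opposing factions. arXiv:2205.10910, version of December 2026.
\bibitem{KMM} H.~A. Khorasgani, H.~K. Maji, and T.~Mukherjee. Estimating gaps in martingales and applications to coin-tossing: Constructions and hardness. In \emph{TCC}, 2019.
\bibitem{LS} K.~G. Larsen and A.~Skou. Bisimulation through probabilistic testing. \emph{Information and Computation}, 94, 1991.
\bibitem{MM} E.~Maskin and J.~Moore. Implementation and renegotiation. \emph{Review of Economic Studies}, 66, 1999.
\bibitem{RO} D.~Rahman and I.~Obara. Mediated partnerships. \emph{Econometrica}, 78, 2010.
\bibitem{Rainbow} D.~Robinson. Rainbow Network: An off-chain non-custodial synthetics exchange. Draft paper and post on ethresear.ch, 2019.
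\bibitem{SL} T.~Sandholm and V.~Lesser. Equilibrium analysis of the possibilities of unenforced exchange in multiagent systems. In \emph{IJCAI}, 1995.
\bibitem{Sch1} N.~I. Schwartzbach. An incentive-compatible smart contract for decentralized commerce. arXiv:2008.10326, 2020.
\bibitem{Sch2} N.~I. Schwartzbach. Payment schemes from limited information with applications in distributed computing. arXiv:2107.08748, 2021.
\bibitem{Stable} Stable Channels: Peer-to-peer dollar balances on Lightning. Post on Delving Bitcoin, May 2024.
\end{thebibliography}

\appendix

\section{Facts about Optimal Stopping}\label{app:stop}

We use three standard facts (see, e.g.,~\cite{FS}).
\begin{enumerate}
\item[(S1)] If $\ell$ is a nonnegative supermartingale and $\tau$ is a stopping time, then $\E[\ell_\tau\mathbf 1\{\tau\le T\}]\le\ell_0$. In particular, $Q(\max_t\ell_t\ge x)\le\ell_0/x$ for $x>0$.
\item[(S2)] $S(G)$ is the least initial value of a nonnegative supermartingale that is at least $G$ at every non-root node. The minimum is attained by the Snell envelope.
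\item[(S3)] For $\lambda\ge0$, the number $\lambda S(G)$ is the maximum of $\E\sum_{t\ge1}\xi_tG_t$ over functions $\xi\ge0$ on non-root nodes with $\sum_t\xi_t\le\lambda$ on every path.
\end{enumerate}
For (S3), a stopping time gives $\xi_t=\lambda\mathbf 1\{\tau=t\}$.
Conversely, let $\tau_x$ be the first $t$ with $\xi_1+\dots+\xi_t>x$.
Then $\sum_t\xi_tG_t=\int_0^\lambda G_{\tau_x}\mathbf 1\{\tau_x\le T\}\,dx$.

\section{Proof of Theorem~\ref{thm:bisim}}\label{app:bisim}

Let $u,u'$ have depth $t\ge1$.
By backward induction, $\rho(u,u')=0$ exactly when $u,u'$ are bisimilar.
Indeed, two laws have a coupling supported on bisimilar pairs exactly when they give every class the same probability.
It therefore suffices to prove the two inequalities.

\smallskip\noindent\emph{Upper bound.}
Grow a pair of paths $(\omega,\omega')$ from $(u,u')$ one period at a time.
Use an optimal coupling from the definition of $\rho$ as long as the signals have agreed, and the product coupling afterwards.
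By induction, $z(\omega)\ne z(\omega')$ with probability $\rho(u,u')$.

Given the past of both paths, $\omega_{s+1}$ has law $Q(\cdot\mid\omega_s)$.
So the pair can be generated by letting the market draw $\omega_{s+1}$ and then drawing $\omega'_{s+1}$ from its conditional law.
This is a random story $\sigma$ from $u$ to $u'$.
By symmetry, the same joint law arises from a random story $\sigma'$ from $u'$ to $u$.
Thus $(\omega,\omega',z(\omega))$ has law $R_\sigma$ and $(\omega,\omega',z(\omega'))$ has law $R'_{\sigma'}$.
These triples differ with probability $\rho(u,u')$, so $d(u,u')\le\rho(u,u')$.

\smallskip\noindent\emph{Lower bound.}
We construct a function $\Psi_{u,u'}$ on triples $(\omega,\omega',\zeta)$, with values in $[-(T-t),\,T-t+1]$, such that
\begin{equation}\label{eq:psi}
\E_{R_\sigma}[\Psi_{u,u'}]\ge\rho(u,u')\qquad\text{and}\qquad\E_{R'_{\sigma'}}[\Psi_{u,u'}]=0
\end{equation}
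for all stories.
The range has length at most $2T-1$, so this gives $\rho(u,u')\le(2T-1)\TV(R_\sigma,R'_{\sigma'})$.
It suffices to check~\eqref{eq:psi} for deterministic stories, and we use backward induction on $t$.

If $z(u)\ne z(u')$, let $\Psi_{u,u'}=\mathbf 1\{\zeta_t=z(u)\}$.
If $u,u'$ are leaves with equal signals, let $\Psi_{u,u'}=0$.
In both cases~\eqref{eq:psi} holds.

Otherwise, let $w,w'$ be random children of $u,u'$.
Linear programming duality for the coupling problem gives functions $f,g$ with
\[
f(w)-g(w')\le\rho(w,w')\ \text{ for all }w,w',\qquad \E[f(w)]-\E[g(w')]=\rho(u,u').
\]
Replace $g(w')$ by $\max_w(f(w)-\rho(w,w'))$.
This preserves feasibility and does not increase $g$, so it preserves optimality.
Any two values of $g$ now differ by at most $1$.
Subtract a constant from both functions so that $\E[g(w')]=0$.
Then $|g|\le1$ and $\E[f(w)]=\rho(u,u')$.
Define
\[
\Psi_{u,u'}(\omega,\omega',\zeta)=g(\omega'_{t+1})+\Psi_{\omega_{t+1},\,\omega'_{t+1}}\big(\omega,\omega',(\zeta_s)_{s>t}\big).
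\]
Its values lie in the required range.

Under $R_\sigma$, the true child $w$ determines the reported child $w'$, and $\sigma$ restricts to a story from $w$ to $w'$.
By induction, the conditional expectation of $\Psi_{u,u'}$ given $w$ is at least $g(w')+\rho(w,w')\ge f(w)$.
Averaging over $w$ gives the first part of~\eqref{eq:psi}.
Under $R'_{\sigma'}$, the conditional expectation given the true child $w'$ is $g(w')$, which has mean zero.
\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bounds rest on the following lemma.
An \emph{online rule} produces a path, one node per period, from the true path so far and its own independent randomness.

\begin{lemma}\label{lem:split}
Consider a protocol with custody $c$ and stake $K$, and a node $w$ of depth $t-1$ at which $F$ is not settled.
There is a function $a(\omega,\omega',\zeta)$ of two paths through $w$ and a sequence of signals for periods $t,\dots,T$, with values in an interval of length $K$, such that the following holds after honest play up to the end of period $t-1$ at $w$.
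\begin{enumerate}
\item[(i)] Let an online rule produce $\omega'$ from the true path $\omega$.
The borrower has a strategy under which the honest lender's expected payoff, given $(\omega,\omega')$, is at most $a(\omega,\omega',z(\omega))+c$.
If the contract never burns coins, his own is at least $y-a(\omega,\omega',z(\omega))-c$.
\item[(ii)] Let an online rule produce $\omega$ from the true path $\omega'$.
The lender has a strategy under which her expected payoff, given $(\omega,\omega')$, is at least $a(\omega,\omega',z(\omega'))$.
The honest borrower's is then at most $y-a(\omega,\omega',z(\omega'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a \emph{split execution} with inputs $(\omega,\omega',\zeta)$.
Run the protocol honestly along the path to $w$, until the end of period $t-1$.
Then make two copies of the arbiter in its current state.
From period $t$ on, run all programs as follows.
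\begin{itemize}
\item The lender's program and the first copy are given the path $\omega$.
\item The borrower's program and the second copy are given the path $\omega'$.
\item The contract is given the signals $\zeta$, and both copies read its public output.
\item Each party exchanges messages and fiat only with its own copy. Whatever a copy addresses to the other party is discarded.
\item Messages among the two parties and the contract are delivered as usual.
\end{itemize}
A program that meets an input on which it is undefined falls silent.
Let $a(\omega,\omega',\zeta)$ be the expected number of coins that the contract pays to the lender, minus her deposit.
This lies in an interval of length $K$.

For (i), the borrower runs his honest program on $\omega'$ and simulates the second copy himself.
He can do so because he knows the arbiter's state and sees the public output of the contract.
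He sends nothing to the real arbiter and hides from his program whatever it sends him.
The real arbiter then acts as the first copy.
The two paths are independent of the randomness of the programs.
So, given $(\omega,\omega')$, the real execution is distributed as the split execution with $\zeta=z(\omega)$.

No fiat was paid before period $t$, since $F$ is not settled at $w$ or its ancestors.
The borrower pays none afterwards, and the arbiter has none of its own.
Hence the lender's net fiat is at most zero, and the borrower's is at least zero.
The lender gets at most $c$ coins from the arbiter, which proves the first bound.
If nothing is burned, the contract pays the borrower all coins that go neither to the lender nor to the arbiter.
This proves the second bound.

For (ii), the lender runs her honest program on $\omega$ and simulates the first copy, and the real arbiter acts as the second.
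This yields the split execution with $\zeta=z(\omega')$.
She pays no fiat, so her expected payoff is at least $a(\omega,\omega',z(\omega'))$.
The two payoffs add up to at most $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For a node $u$ of depth $t$, let $\ell_L(u)$ be the supremum of
\[
\E[F-\text{lender's payoff}\mid u]
\]
over all strategies of the borrower that are honest before period $t$.
Define $\ell_B(u)$ symmetrically.
The values at the root are $\epsilon_L$ and $\epsilon_B$.
Both functions are nonnegative, since honest play is allowed.

Choose one such strategy for each child of $u$.
All of them are honest through period $t$.
The borrower can therefore play honestly through period $t$, see which child occurs, and continue with the strategy for that child.
Hence $\ell_L(u)\ge\sum_wQ(w\mid u)\,\ell_L(w)$, where $w$ ranges over the children.
So $\ell_L$ is a finite supermartingale, and the same holds for $\ell_B$.

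Let $u,u'$ be siblings.
If $X(u)\le X(u')$, then~\eqref{eq:master} is trivial.
Otherwise $F$ is not settled at their parent, and Lemma~\ref{lem:split} applies there.
Take stories $\sigma,\sigma'$ that attain $d(u,u')$.
Using $\sigma$ in part (i) when $u$ occurs, and $\sigma'$ in part (ii) when $u'$ occurs, we get
\[
\ell_L(u)\ge X(u)-\E_{R_\sigma}[a]-c,\qquad
\ell_B(u')\ge\E_{R'_{\sigma'}}[a]-X(u').
\]
Since the values of $a$ lie in an interval of length $K$,
\begin{equation}\label{eq:tv}
\E_{R_\sigma}[a]-\E_{R'_{\sigma'}}[a]\le K\,d(u,u').
\end{equation}
These three inequalities give~\eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The protocol is correct, and the arbiter receives $e\le c$ coins.
In a dispute we have $\alpha\le y$ and $\beta\ge0$.
By~\eqref{eq:master}, $b$ is well defined and $0\le b\le K$.
Checking the cases $\alpha\le\beta$ and $\alpha>\beta$ gives
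\begin{equation}\label{eq:parts}
0\le m\le\beta,\qquad m+e+b\,d(u,u')=\alpha^+\le y .
\end{equation}
The contract pays the lender at least $K-b\ge0$.
It pays the borrower at least $y+K-m-e-b\ge0$.
So the payouts are feasible, and the two payoffs always add up to $y$.

Let the lender be honest, and fix the randomness of the borrower.
The first period $\tau$ in which his report is false is a stopping time.
If $\tau=\infty$, she receives $F$.
Suppose that he first lies at the node $u$, reporting $u'$.
From then on his reports form a story from $u$ to $u'$, and the arbiter gives its coins to the lender.
By Observation~\ref{obs:test} and~\eqref{eq:parts}, her expected payoff given $u$ is at least
\[
m+b\,d(u,u')+e\ \ge\ \alpha\ =\ X(u)-\ell_L(u).
\]
Her loss is therefore at most $\E[\ell_L(\omega_\tau)\mathbf 1\{\tau\le T\}]\le\ell_L(\rt)$, by (S1).

Now let the borrower be honest, and suppose that the lender first lies at the node $u'$.
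The arbiter gives its coins to the borrower, and the bet has expectation at most zero.
So her expected payoff given $u'$ is at most $m\le X(u')+\ell_B(u')$.
By (S1), his loss is at most $\ell_B(\rt)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:custody}}\label{app:custody}

Suppose that $c\ge c^*$.
Siblings that are not twins have positive distance by Theorem~\ref{thm:bisim}.
So $\ell_L=\ell_B=0$ is a $(c,K)$-budget for large $K$, and $\pibet$ has zero losses.
It burns nothing and its payoffs add up to $y$, so no unilateral deviation is profitable.
Thus (i) implies (ii) and (iii).

If (ii) holds, Theorem~\ref{thm:main}(a) gives a budget that vanishes at the root.
Since $Q$ has full support, it vanishes everywhere.
Twins have distance zero, so~\eqref{eq:master} gives (i).

Suppose that (iii) holds, and let $u,u'$ be twins with $X(u)>X(u')$.
Apply Lemma~\ref{lem:split} at their parent, with stories that attain $d(u,u')=0$.
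The borrower can use the strategy of part (i) when $u$ occurs and play honestly otherwise.
As $u$ has positive probability and this deviation is not profitable,
\[
y-\E_{R_\sigma}[a]-c\le y-X(u).
\]
In the same way, part (ii) gives $\E_{R'_{\sigma'}}[a]\le X(u')$.
With~\eqref{eq:tv}, we obtain $X(u)-X(u')\le c$, which is (i).

Finally, $\pibet$ induces a finite constant-sum game of perfect information with chance moves.
Consider the zero budget and a history in which nobody has lied, with the market at $u$.
The proof of Theorem~\ref{thm:main}(b), applied from this history, shows that truthful play guarantees $X(u)$ to the lender and $y-X(u)$ to the borrower.
So the subgame has value $X(u)$.
A truthful report leads to another such history, and hence it is an optimal move.
Choosing optimal moves at all other histories by backward induction gives the required subgame perfect equilibrium.
\qed

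\section{Proofs of Theorems~\ref{thm:channel}, \ref{thm:jumps}, and~\ref{thm:dual}}\label{app:dual}

Let $V$ be the space of real functions on the non-root nodes that are constant on each class of twins.

\begin{lemma}\label{lem:primal}
Some protocol with custody $c$ has losses at most $\epsilon_L,\epsilon_B$ if and only if some $v\in V$ satisfies
\[
S(X-c-v)\le\epsilon_L\qquad\text{and}\qquad S(v-X)\le\epsilon_B .
\]
If $c\le y$, then $v$ can be taken with values in $[0,y-c]$.
\end{lemma}
\begin{proof}
Given a protocol, take the budget from Theorem~\ref{thm:main}(a).
On each class of twins, let $v$ be the maximum of $X-c-\ell_L$.
Twins have distance zero, so~\eqref{eq:master} gives
\[
X-c-\ell_L\le v\le X+\ell_B .
\]
The left side is at most $y-c$ and the right side is nonnegative.
So for $c\le y$, truncating $v$ to $[0,y-c]$ preserves both inequalities.
Now apply (S2).

Conversely, given $v$, (S2) provides nonnegative supermartingales $\ell_L\ge X-c-v$ and $\ell_B\ge v-X$ that start at values at most $\epsilon_L$ and $\epsilon_B$.
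They satisfy~\eqref{eq:master} for twins.
All other siblings have positive distance, so~\eqref{eq:master} holds for them when $K$ is large.
Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
All siblings are twins, so the function $v$ from Lemma~\ref{lem:primal} is a fallback.
The claim follows from Observation~\ref{obs:channel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jumps}]
For the upper bound, apply Lemma~\ref{lem:primal} with $v_t=X_{t-1}-c/2$.
Both $X_t-c-v_t$ and $v_t-X_t$ are at most $J-c/2$.

For the lower bound, take any protocol and its budget, and put $\ell=\ell_L+\ell_B$.
All siblings have distance zero, so $|X(u)-X(u')|\le c+\ell(u)+\ell(u')$.
Averaging over $u'$, drawn from the conditional law given the parent, yields
\[
|X_t-X_{t-1}|\le c+\ell_t+\ell_{t-1}.
\]
Hence $J\le c+2\max_t\ell_t$, and (S1) gives $Q(J\ge c+x)\le2(\epsilon_L+\epsilon_B)/x$.
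The last statement of the theorem follows because $J\le y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
By Lemma~\ref{lem:primal} and (S3), the infimum in question is
\[
\inf_{v\in V}\ \max_{\xi,\chi}\ \E\sum_{t=1}^T\Big(\xi_t(X_t-c-v_t)+\chi_t(v_t-X_t)\Big),
\]
where $\xi,\chi\ge0$ satisfy $\sum_t\xi_t\le\lambda$ and $\sum_t\chi_t\le\mu$ on every path.
This is a feasible linear program that is bounded below by zero.
So the infimum is attained, and duality lets us exchange it with the maximum.

For fixed $\xi,\chi$, the infimum over $v\in V$ is $-\infty$ unless $\xi-\chi$ has mean zero on every class of twins.
In that case $M_t=\sum_{s\le t}(\xi_s-\chi_s)$ is undetectable.
Since $X_t=\E[F\mid\omega_t]$, the objective then equals
\[
\E\sum_t(\xi_t-\chi_t)X_t-c\,\E\sum_t\xi_t\ =\ \E[FM_T]-c\,\E\sum_t\xi_t .
\]
For a given $M$, the smallest possible $\xi$ and $\chi$ are the positive and negative parts of its increments.
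They maximize the objective, and they are feasible exactly when $M^\uparrow\le\lambda$ and $M^\downarrow\le\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

For the lower bound, we may assume that $\Gamma>0$, so $F$ is not settled at the root.
Apply Lemma~\ref{lem:split} there.
Its proof does not depend on the law of the market, and the signals are constant.

Let $Q^+,Q^-\in\mathcal Q$ maximize and minimize the expectation of $F$.
Let $A$ be the expectation of $a$ when $\omega\sim Q^+$ and $\omega'\sim Q^-$ are independent.
When the true law is $Q^+$, the borrower can draw an independent path from $Q^-$ and use part (i).
When the true law is $Q^-$, the lender can draw an independent path from $Q^+$ and use part (ii).
Hence
\[
\bar\epsilon_L\ge\overline X(\rt)-A-c,\qquad\bar\epsilon_B\ge A-\underline X(\rt).
\]
Adding these gives the lower bound.

For the upper bound, use $\pich$ with $c=0$ and $v_t=\overline X_{t-1}\in[0,y]$.
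Fix any law in $\mathcal Q$, and let $X$ be the value of the loan under it.
Almost surely, $\underline X_t\le X_t\le\overline X_t$.
One step of this law, followed by a martingale law below each child, is again a martingale law.
So $\overline X$ is a supermartingale and $\underline X$ is a submartingale.
Their difference is a nonnegative supermartingale that starts at $\Gamma$.
We have
\[
X_t-v_t\le\eta\qquad\text{and}\qquad v_t-X_t\le\eta+\overline X_t-\underline X_t .
\]
By Observation~\ref{obs:channel} and (S1), the losses under this law are at most $\eta$ and $\eta+\Gamma$.
\qed

\end{document}
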